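# Predictive Blackwell Approachability without Convexity or Fixed Points: Sharp Bounds for Every Approachable Set

Claude

*Autonomous unpublished manuscript*

## Abstract

In predictive Blackwell approachability, a player steers an average of vector payoffs toward a target set with the help of an estimate $v^t$ of each payoff $u^t$. Farina, Kroer, and Sandholm treated convex targets and derived the predictive regret matching algorithms PRM and PRM⁺. We show that convexity is unnecessary. For every closed approachable set, a deterministic strategy keeps the average payoff within Euclidean distance $\frac1T(\sum_{t\le T}\|u^t-v^t\|_2^2)^{1/2}$ of the target at all times $T$, and the constant $1$ is optimal. We then allow the estimate to depend on the player's own action, as it does when the opponent's move is predicted. The fixed point that arises is PPAD-hard to compute, and the usual substitute for it can waste even exact predictions. We give an algorithm that needs neither and again attains the optimal constant. Finally, we bound the regret of the unmodified PRM and PRM⁺ by the error in the predicted losses plus a term independent of $T$. For PRM⁺ both terms are tight.

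## 1 Introduction

Large extensive-form games are commonly solved by counterfactual regret minimization (CFR), which places a regret minimizer at each decision point (Zinkevich et al. 2007). The usual local algorithms are regret matching (RM) (Hart and Mas-Colell 2000) and RM⁺ (Tammelin 2014). Both solve an instance of *Blackwell approachability*, the problem of driving the average of vector payoffs $u(x^t,y^t)$ to a target set (Blackwell 1956).

Farina, Kroer, and Sandholm (2021), henceforth FKS, added a prediction $v^t$ of each payoff. Building on Abernethy, Bartlett, and Hazan (2011), they let a predictive regret minimizer choose a halfspace containing the target. Their main theorem (Theorem 3) gives the resulting algorithms PRM and PRM⁺ the regret bound

$$R^T\le\sqrt2\,\Big(\sum_{t=1}^T\|u(x^t,\ell^t)-v^t\|_2^2\Big)^{1/2}.\tag{1}$$

For a general convex target and a known horizon, their Proposition 3 bounds the distance to the target by $T^{-1/2}\big(1+\frac2T\sum_t\|u(x^t,y^t)-v^t\|_2^2\big)$.

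This construction has two restrictions. First, halfspaces only describe convex sets, whereas Blackwell's theory also covers nonconvex ones. Second, $v^t$ is fixed before $x^t$ is chosen. A forecast $\hat y^t$ of the opponent's move suggests the prediction $u(x^t,\hat y^t)$, which is circular, so FKS use the *lagged* prediction $u(x^{t-1},\hat y^t)$. The right-hand side of (1) can then grow like $\sqrt T$ even with exact forecasts. For PRM⁺ this happens when the losses alternate between $(1,0)$ and $(0,1)$.

Later work has extended the construction in several ways. Flaspohler et al. (2021) sharpened (1) and allowed delays and $\ell_p$ norms. D'Orazio and Huang (2021) treated Lagrangian hedging, and Chakrabarti, Grand-Clément, and Kroer (2024) treated treeplexes. Kwon (2026) gives a general reduction for convex cones. Closest to us, Zhang, Anagnostides, and Sandholm (2025) removed the lag for regret on the simplex with a modified algorithm, IR-PRM⁺. A separate line of work studies self-play (Farina et al. 2023; Nguyen et al. 2026; Soleymani and Piliouras 2026), whereas our opponent is arbitrary. We know of no earlier predictive guarantee for nonconvex targets, and of no efficient way to remove the lag in general approachability games.

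We lift both restrictions.

- **Every approachable set is predictively approachable.** In the protocol of FKS, a deterministic strategy attains distance $\frac1T(\sum_t\|u(x^t,y^t)-v^t\|_2^2)^{1/2}$ at all times, for every closed approachable target (Theorem 1). The constant is optimal. Other predictive regret bounds transfer as well, in any norm (Proposition 1).
- **Predictions may depend on the action.** In general games, the lagged rule can stay at distance $\Omega(T^{-1/2})$ under exact forecasts, and the circular rule is PPAD-hard (Propositions 2 and 3). We bound the distance by the forecast error alone, with the optimal constant (Theorem 2). For convex targets, each round takes polynomially many convex feasibility problems and projections.
- **On the simplex, the lag costs only an additive term.** With $n$ actions and predictions of range $M$, PRM and PRM⁺ have regret $O(\mathcal E+nM)$, where $\mathcal E$ measures the error in the predicted losses. For PRM⁺ this is tight (Theorem 3).

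All proofs are in the appendices.

## 2 Online Linear Optimization, Smooth Norms, and Predictions

A *predictive oracle* for online linear optimization on a set $\mathcal D$ receives a prediction $m^t$, outputs $x^t\in\mathcal D$, and then observes a loss vector $\ell^t$ (Rakhlin and Sridharan 2013). Its regret is

$$R^T=\max_{\hat x\in\mathcal D}\sum_{t=1}^T\langle\ell^t,x^t-\hat x\rangle .$$

We use the standard guarantee for projected gradient ascent (Zinkevich 2003). Let $\mathcal Y$ be compact and convex, with Euclidean diameter at most $D$. Let $f_1,\dots,f_k$ be affine and $G$-Lipschitz on $\mathcal Y$, where $f_j$ may depend on the iterates $y_1,\dots,y_j$. With step size $D/(G\sqrt k)$, and gradients taken in the affine hull of $\mathcal Y$,

$$\frac1k\sum_{j=1}^k\big(f_j(y)-f_j(y_j)\big)\le\frac{DG}{\sqrt k}\qquad\text{for all }y\in\mathcal Y.\tag{2}$$

A norm is *$\beta$-smooth* if $\Psi=\frac12\|\cdot\|^2$ is differentiable and

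$$\Psi(w+h)\le\Psi(w)+\langle\nabla\Psi(w),h\rangle+\tfrac\beta2\|h\|^2\qquad\text{for all }w,h.$$

In that case the dual norm of the gradient is $\|\nabla\Psi(w)\|_*=\|w\|$. The Euclidean norm is $1$-smooth, and the $\ell_p$ norm is $(p-1)$-smooth for $p\ge2$. Predictions enter our analysis through the following form of the usual optimistic estimate.

**Lemma 1.** *For a $\beta$-smooth norm and any vectors $z,v,s,w$,*

$$\|z+w-s\|^2\le\|z\|^2+2\langle\nabla\Psi(z+v-s),\,w-s\rangle+\beta\|w-v\|^2 .$$

## 3 Blackwell Approachability and Response Sets

An approachability game consists of nonempty compact convex action sets $\mathcal X,\mathcal Y$ in Euclidean spaces, a biaffine payoff $u:\mathcal X\times\mathcal Y\to\mathbb R^d$, and a closed target $S\subseteq\mathbb R^d$. We do not assume that $S$ is convex. At time $t$, Player 1 chooses $x^t$ and then Player 2 chooses $y^t$. Write

$$U^T=\sum_{t=1}^Tu(x^t,y^t),\qquad d_T=\operatorname{dist}(U^T/T,\,S),$$

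with distance measured in the norm under discussion. The set $S$ is *approachable* if some deterministic strategy of Player 1 makes $d_T\to0$ against every sequence $y^1,y^2,\dots$

An action $x$ *forces* a halfspace $H$ if $u(x,y)\in H$ for all $y$. Blackwell (1956) proved that a closed convex set is approachable if every halfspace containing it can be forced. His strategy gives $d_T=O(T^{-1/2})$, uniformly over the opponent's moves.

For nonconvex targets we use the following notion in place of halfspaces.

**Definition 1 (Response set).** A nonempty compact set $A\subseteq\mathbb R^d$ is a *response set* if, for all $a\in A$, $y\in\mathcal Y$, and $\lambda\in(0,1]$, some $x\in\mathcal X$ satisfies $(1-\lambda)a+\lambda u(x,y)\in A$.

Equivalently, for all $\tau\ge0$, $h>0$, $p\in\tau A$, and $y\in\mathcal Y$, some $x$ satisfies

$$p+h\,u(x,y)\in(\tau+h)A .$$

We call such an $x$ a *response of length $h$ to $y$ from $p$*. The time $\tau$ will be clear from context.

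**Lemma 2.** *Every approachable set contains a response set.*

The converse follows from Theorem 1 below with $v^t=0$, because its proof uses only the response set.

If $S$ is convex and approachable, one can take $A=S\cap\operatorname{conv}u(\mathcal X,\mathcal Y)$. Any $x$ with $u(x,y)\in S$ is then a response.

The nonconvex case does not reduce to the convex one. For example, let $\mathcal X=\mathcal Y=[-1,1]$ and $u(x,y)=(y,x)$. By the triangle inequality, $\{(a,|a|):|a|\le1\}$ is a response set. Every approachable subset of it contains $(-1,1)$ and $(1,1)$, so none is convex.

The next lemma is our main tool. A convex set that Player 2 can always hit must contain an increment that keeps Player 1 on target.

**Lemma 3.** *Let $A$ be a response set, let $t\ge1$, and let $p\in(t-1)A$. Let $B$ be a compact convex set such that for every $x$ there is a $y$ with $u(x,y)\in B$. Then $p+s\in tA$ for some $s\in B$.*

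## 4 From Online Linear Optimization to Approachability of Arbitrary Sets

In this section, as in FKS, Player 1 receives a vector $v^t\in\mathbb R^d$ before choosing $x^t$. No assumption is made about how the predictions are generated.

**Theorem 1 (Every approachable set is predictively approachable).** *Let $S$ be a closed approachable set, let $A\subseteq S$ be a response set, and let the norm be $\beta$-smooth. Suppose that Player 1 plays*

$$x^t\in\operatorname*{arg\,min}_{x\in\mathcal X}\ \max_{y\in\mathcal Y}\Big\{\operatorname{dist}\big(U^{t-1}+u(x,y),\,tA\big)^2-\beta\|u(x,y)-v^t\|^2\Big\}.\tag{3}$$

*Then, for all predictions, all moves of Player 2, and all times $T$,*

$$d_T\le\frac{\sqrt\beta}{T}\Big(\sum_{t=1}^T\|u(x^t,y^t)-v^t\|^2\Big)^{1/2}.$$

Rule (3) uses no step size and no horizon. In the Euclidean norm, its bound is smaller than that of FKS's Proposition 3 by a factor of at least $2\sqrt2$, and it vanishes when the predictions are exact. For $d\ge3$, running the rule in $\ell_p$ with $p=2\ln d$ gives the same statement in $\ell_\infty$, with $\beta$ replaced by $2e\ln d$.

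The proof exchanges the roles of the players. Suppose that every action of Player 1 admitted a reply making the objective in (3) large. Player 2 could then approach the convex hull of these bad payoffs. By Lemma 3, some average $s$ of bad payoffs is an increment that does not increase the distance to the target. Averaging Lemma 1 around $s$ cancels its linear term, so the payoffs cannot all have been bad.

The same idea gives a counterpart, for arbitrary targets, of the reduction in FKS's Proposition 2.

**Proposition 1.** *Fix any norm. Suppose that a deterministic predictive oracle on the dual unit ball guarantees*

$$R^T\le\mathcal R_T(m^1-\ell^1,\dots,m^T-\ell^T)$$

*for all inputs and all $T$, where the $\mathcal R_T$ are arbitrary functions. Then, for every closed approachable set and every $\delta>0$, some deterministic strategy guarantees at all times*

$$T\,d_T\le\mathcal R_T\big(u(x^1,y^1)-v^1,\dots,u(x^T,y^T)-v^T\big)+\delta .$$

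We claim no running-time bound in this section. Problem (3) need not be convex, and the proof of Proposition 1 is nonconstructive.

## 5 Predictions That Depend on the Action

We now let the prediction be any bounded function $v^t:\mathcal X\to\mathbb R^d$. The main example is $v^t(x)=u(x,\hat y^t)$ for a forecast $\hat y^t\in\mathcal Y$.

### Limits of Halfspace Selection

For a closed convex cone $C$ with polar cone $C^\circ$, the Euclidean algorithms of FKS force the halfspace $\{w:\langle\theta^t,w\rangle\le0\}$, where

$$\theta^t=\Pi_{C^\circ}\big(r^{t-1}+u(x^{t-1},\hat y^t)\big).\tag{4}$$

Here $\Pi$ denotes Euclidean projection and $r^0=0$. The state $r^t$ is either $r^{t-1}+u(x^t,y^t)$ or the projection of that vector onto $C^\circ$. The forcing action is a function of $\theta^t$.

**Proposition 2 (The lag can waste exact forecasts).** *There are an approachable cone in a game with $d=3$ and an initial action $x^0$ with the following property. For either version of (4), every choice of forcing function, and every $T$, some sequence with $\hat y^t=y^t$ for all $t$ yields Euclidean distance $d_T\ge1/\sqrt{8T}$.*

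Replacing $x^{t-1}$ by $x^t$ in (4) removes the lag but creates a hard problem.

**Proposition 3 (The fixed point is hard).** *The following problem is PPAD-hard. The input consists of polytopes $\mathcal X,\mathcal Y$, a biaffine payoff for which $\{0\}$ is approachable, a vector $r$, and a forecast $\hat y$. The task is to find an action $x$ that forces $\{w:\langle r+u(x,\hat y),w\rangle\le0\}$.*

### Selecting Virtual Moves

Algorithm 1 applies online learning to the opponent's action set. It maintains a virtual cumulative payoff $p^t\in tA$ and the discrepancy $z^t=U^t-p^t$. Within each round, gradient ascent proposes virtual moves of Player 2, and Player 1 responds to them.

Let $D>0$ bound the Euclidean diameter of $\mathcal Y$. Let $L>0$ satisfy $\|u(x,y)-u(x,y')\|\le L\|y-y'\|_2$ for all $x,y,y'$. At time $t$, choose $b_t>0$ and set $\delta_t$ and $k_t$ so that

$$b_t\ge\|z^{t-1}\|+\sup_{x,y}\|v^t(x)-u(x,y)\|,\qquad \delta_t=\frac{\delta}{t(t+1)},\qquad k_t=\Big\lceil\Big(\frac{2DLb_t}{\delta_t}\Big)^2\Big\rceil .$$

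> **Algorithm 1: Predictive approachability by virtual moves**
>
> **Data:** a response set $A$, a tolerance $\delta>0$, and a mode, either *averaging* or *sampling*. Initially $p^0=z^0=0$.
>
> **NextStrategy**$(v^t)$
> 1. Set $k=k_t$ and choose any $y_1\in\mathcal Y$.
> 2. For $j=1,\dots,k$:
>    - *Averaging:* let $x_j$ be a response of length $1/k$ to $y_j$ from $p^{t-1}+\frac1k\sum_{i<j}s_i$.
>    - *Sampling:* let $x_j$ be a response of length $1$ to $y_j$ from $p^{t-1}$.
>    - Set $s_j=u(x_j,y_j)$ and $\theta_j=\nabla\Psi(z^{t-1}+v^t(x_j)-s_j)$.
>    - Obtain $y_{j+1}$ by a projected ascent step of size $D/(Lb_t\sqrt k)$ on $f_j(y)=\langle\theta_j,u(x_j,y)\rangle$.
> 3. *Averaging:* set $(x^t,s^t)=\frac1k\sum_j(x_j,s_j)$. *Sampling:* set $(x^t,s^t)=(x_J,s_J)$ for a uniformly random $J$.
> 4. Return $x^t$.
>
> **ReceivePayoff**$(u(x^t,y^t))$
>
> 5. Set $p^t=p^{t-1}+s^t$ and $z^t=z^{t-1}+u(x^t,y^t)-s^t$.

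We measure the prediction error either uniformly over actions or at the action played:

$$\rho_t=\sup_{x\in\mathcal X}\|u(x,y^t)-v^t(x)\|,\qquad\varepsilon_t=\|u(x^t,y^t)-v^t(x^t)\| .$$

For a forecast $\hat y^t$ we have $\varepsilon_t\le\rho_t\le L\|y^t-\hat y^t\|_2$. Neither quantity involves $x^t-x^{t-1}$.

**Theorem 2 (Correctness of Algorithm 1).** *Let $S$ be a closed approachable set, let $A\subseteq S$ be a response set, and let the norm be $\beta$-smooth. The following hold at all times $T$.*

*(a) The averaging mode is deterministic and guarantees*

$$d_T\le\frac1T\Big(\delta+\beta\sum_{t=1}^T\rho_t^2\Big)^{1/2}.$$

*There is also a deterministic strategy that attains this bound with $\delta=0$.*

*(b) If Player 2 chooses $y^t$ without seeing the draw made at time $t$, the sampling mode guarantees*

$$\mathbb E[d_T^2]\le\frac1{T^2}\Big(\delta+\beta\sum_{t=1}^T\mathbb E[\varepsilon_t^2]\Big).$$

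Since $\|z^{t-1}\|=O(t)$, for uniformly bounded predictions $k_t$ can be taken polynomial in $t$ and $1/\delta$. When $S$ is convex, each response solves the convex feasibility problem $u(x,y_j)\in S$. The algorithm therefore runs efficiently on the games used to prove Proposition 3. It also accepts discontinuous predictions, for which a fixed point need not exist.

**Proposition 4 (Optimality).** *For every $T$ there is a game with approachable target $\{0\}$ in which the following hold in the Euclidean norm.*

1. *Against every strategy, the bound of Theorem 1 can be made to hold with equality and with both sides positive.*
2. *For all $\alpha_1,\dots,\alpha_T\in[0,1]$, there are forecasts and random moves with $\rho_t=\varepsilon_t=\alpha_t$ against which every strategy has $\mathbb E[d_T^2]\ge T^{-2}\sum_t\alpha_t^2$.*
3. *Every deterministic strategy can be made to have $\varepsilon_1=\dots=\varepsilon_T=0$ and $d_T\ge T^{-1/2}$. Thus Theorem 2(b) requires randomization.*

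## 6 Tight Bounds for Predictive RM and RM⁺

Regret minimization on the simplex $\Delta^n$ corresponds to the payoff $u(x,\ell)=\langle\ell,x\rangle\mathbf 1-\ell$ and the target $\mathbb R^n_{\le0}$. PRM and PRM⁺ start from $r^0=0$ and the uniform strategy $x^0$. Given a predicted loss $m^t$, they compute

$$v^t=u(x^{t-1},m^t),\qquad\theta^t=[r^{t-1}+v^t]^+,\qquad x^t=\theta^t/\|\theta^t\|_1,$$

with $x^t$ arbitrary if $\theta^t=0$. PRM then sets $r^t=r^{t-1}+u(x^t,\ell^t)$, and PRM⁺ sets $r^t$ to the positive part of that vector.

Proposition 2 raises the question of whether the lag harms these two algorithms. Define

$$\mathcal E=\Big(\sum_{t=1}^T\|u(x^t,\ell^t-m^t)\|_2^2\Big)^{1/2},\qquad M=\max_{t\le T}\ \max_{i,j}\,(m^t_i-m^t_j).$$

Unlike the right-hand side of (1), $\mathcal E$ is zero whenever the predicted losses are exact.

**Theorem 3 (Regret of PRM and PRM⁺).** *For every $\kappa\in(0,\frac12)$, both algorithms satisfy*

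$$R^T\le\Big(\frac{(\mathcal E+\sqrt n\,M)^2}{1-2\kappa}+\frac{n^2M^2}{\kappa^2}\Big)^{1/2}.$$

*In particular, $R^T\le\sqrt2\,\mathcal E+5nM$.*

*Conversely, both algorithms can incur regret at least $\sqrt{1-1/n}\,\mathcal E$ with $M=0$ and $\mathcal E>0$ when $n\ge2$. For $n\ge9$, PRM⁺ can incur regret at least $(n-8)M/16$ with $\mathcal E=0$ and $M>0$.*

The parameter $\kappa$ appears only in the analysis, so the coefficient of $\mathcal E$ tends to $1$ as $\mathcal E/(nM)\to\infty$. For comparison, IR-PRM⁺ has regret at most $\mathcal E$, evaluated along its own iterates and the predictions it uses (Zhang, Anagnostides, and Sandholm 2025, Theorem 3.2). Theorem 3 does not improve on that bound. It shows that the original PRM⁺ matches it up to a constant factor and an unavoidable term of order $nM$.

The lag is harmless here because the forcing action changes slowly once the regret vector is large. In that regime, a negative term in the one-step analysis pays for the lag. Outside it, the regret is already small.

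## 7 Conclusions and Future Research

Approachability alone suffices for a predictive guarantee with the optimal Euclidean constant. Predictions can also depend on the player's action without a fixed-point computation. On the simplex, the lag in PRM⁺ costs an additive term that is linear in the number of actions.

Several questions remain. Can an efficient deterministic algorithm replace $\rho_t$ by $\varepsilon_t$ when the predictions are affine? How many responses per round are necessary? Is the term $nM$ also tight for PRM? We have not evaluated Algorithm 1 experimentally.

## References

- Abernethy, J.; Bartlett, P.; and Hazan, E. 2011. Blackwell approachability and no-regret learning are equivalent. *COLT*.
- Bernstein, A.; and Shimkin, N. 2015. Response-based approachability with applications to generalized no-regret problems. *JMLR* 16.
- Blackwell, D. 1956. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.* 6.
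- Chakrabarti, D.; Grand-Clément, J.; and Kroer, C. 2024. Extensive-form game solving via Blackwell approachability on treeplexes. arXiv:2403.04680.
- Chen, X.; Deng, X.; and Teng, S.-H. 2009. Settling the complexity of computing two-player Nash equilibria. *J. ACM* 56.
- D'Orazio, R.; and Huang, R. 2021. Optimistic and adaptive Lagrangian hedging. Preprint.
- Farina, G.; Grand-Clément, J.; Kroer, C.; Lee, C.-W.; and Luo, H. 2023. Regret matching⁺: (In)stability and fast convergence in games. arXiv:2305.14709.
- Farina, G.; Kroer, C.; and Sandholm, T. 2021. Faster game solving via predictive Blackwell approachability: Connecting regret matching and mirror descent. *AAAI*. arXiv:2007.14358.
- Farina, G.; and Perdomo, J. C. 2026. An efficient black-box reduction from online learning to multicalibration, and a new route to Φ-regret minimization. arXiv:2604.19592.
- Flaspohler, G.; et al. 2021. Online learning with optimism and delay. *ICML*.
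- Foster, D.; and Hart, S. 2021. Forecast hedging and calibration. *J. Political Economy* 129.
- Gale, D.; and Stewart, F. M. 1953. Infinite games with perfect information. *Contributions to the Theory of Games II*.
- Hart, S.; and Mas-Colell, A. 2000. A simple adaptive procedure leading to correlated equilibrium. *Econometrica* 68.
- Hou, T.-F. 1971. Approachability in a two-person game. *Ann. Math. Statist.* 42.
- Krasovskii, N. N.; and Subbotin, A. I. 1988. *Game-Theoretical Control Problems*. Springer.
- Kwon, J. 2026. A general class of adaptive algorithms for approachability, regret and optimization. arXiv:2612.35471.
- Nguyen, A. D.; Anagnostides, I.; Zhang, B. H.; and Sandholm, T. 2026. On the convergence of alternating regret matching algorithms. arXiv:2611.02521.
- Rakhlin, A.; and Sridharan, K. 2013. Online learning with predictable sequences. *COLT*.
- Soleymani, A.; and Piliouras, G. 2026. Multiplicative optimism for constant regret in games. arXiv:2609.21976.
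- Spinat, X. 2002. A necessary and sufficient condition for approachability. *Math. Oper. Res.* 27.
- Tammelin, O. 2014. Solving large imperfect information games using CFR⁺. arXiv:1407.5042.
- Vieille, N. 1992. Weak approachability. *Math. Oper. Res.* 17.
- Zhang, B. H.; Anagnostides, I.; and Sandholm, T. 2025. Scale-invariant regret matching and online learning with optimal convergence: Bridging theory and practice in zero-sum games. arXiv:2510.04407.
- Zhang, B. H.; Anagnostides, I.; Tewolde, E.; et al. 2025. Expected variational inequalities. *ICML*.
- Zinkevich, M. 2003. Online convex programming and generalized infinitesimal gradient ascent. *ICML*.
- Zinkevich, M.; Bowling, M.; Johanson, M.; and Piccione, C. 2007. Regret minimization in games with incomplete information. *NIPS*.

## Additional Bibliographic Remarks

1. Lemma 2 is a variant of the characterizations of nonconvex approachable sets by Hou (1971) and Spinat (2002). We prove it for completeness. Rescaling long blocks of play is as in Vieille (1992). Lemma 3 extends Blackwell's observation that sets approachable by the two players must meet.
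2. Tracking a virtual trajectory is the method of control with a guide (Krasovskii and Subbotin 1988). Bernstein and Shimkin (2015) use virtual moves and responses for convex targets, without predictions.
3. Replacing a fixed point by a distribution appears in Foster and Hart (2021), Zhang, Anagnostides, Tewolde, et al. (2025), and Farina and Perdomo (2026). In their terminology, the sampling mode of Algorithm 1 solves an expected variational inequality. What we add there is the action-dependent prediction inside $\theta_j$.
4. Zhang, Anagnostides, and Sandholm (2025) interpret IR-PRM⁺ as feeding the prediction to RM⁺ in small pieces. Our averaging mode also subdivides a round, but learns the virtual moves.
5. The stability of regret matching away from the origin, used in Theorem 3, was identified by Farina et al. (2023).

## A Smooth Norms and Response Sets

**Proof of Lemma 1.** Let $q=z+v-s$ and $\theta=\nabla\Psi(q)$. Smoothness and convexity give, respectively,

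$$\Psi(z+w-s)\le\Psi(q)+\langle\theta,w-v\rangle+\tfrac\beta2\|w-v\|^2,\qquad\Psi(q)\le\Psi(z)+\langle\theta,v-s\rangle .$$

Add the two inequalities and multiply by $2$. ∎

**Proof of Lemma 2.** Fix a strategy that approaches $S$. A *history* $h$ is a nonempty finite sequence of moves of Player 2. Let $\bar u(h)$ be the average payoff it produces against the strategy, and write $g\succeq h$ if $g$ extends $h$.

For every history $h$ and every $\epsilon>0$, there is an $h'\succeq h$ such that $\operatorname{dist}(\bar u(g),S)\le\epsilon$ for all $g\succeq h'$. Otherwise, repeated extension would produce an infinite play whose distance exceeds $\epsilon$ infinitely often.

Apply this with $\epsilon=1/i$ to obtain nested histories $h_1,h_2,\dots$ whose lengths tend to infinity. Set

$$A=\bigcap_{i\ge1}\operatorname{cl}\{\bar u(g):g\succeq h_i\}.$$

This is a decreasing intersection of nonempty compact sets, so it is nonempty and compact. Since $S$ is closed, $A\subseteq S$.

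Fix $a\in A$, $y\in\mathcal Y$, and $\lambda\in(0,1]$. Choose $g_i\succeq h_i$ with $\bar u(g_i)\to a$. Since $|g_i|\to\infty$, there are positive integers $N_i$ with $N_i/(|g_i|+N_i)\to\lambda$. Extend $g_i$ by $N_i$ copies of $y$ to obtain $g_i'$, and let $\bar x_i$ be Player 1's average action in the added rounds.

Along a subsequence, $\bar x_i$ converges to some $x\in\mathcal X$. Because $u(\cdot,y)$ is affine, along that subsequence

$$\bar u(g_i')\to(1-\lambda)a+\lambda u(x,y).$$

We have $g_i'\succeq h_j$ whenever $i\ge j$, so the limit belongs to $A$. ∎

**Proof of Lemma 3.** Let $\{w:\langle\theta,w\rangle\le c\}$ be a halfspace containing $B$. By the minimax theorem and the hypothesis on $B$,

$$\min_y\max_x\langle\theta,u(x,y)\rangle=\max_x\min_y\langle\theta,u(x,y)\rangle\le c.$$

Thus Player 2 can force every halfspace containing $B$.

Apply Blackwell's theorem with the roles exchanged. It gives a rule that chooses $y_j$ before $x_j$ and ensures that $\bar s_k=\frac1k\sum_{j\le k}u(x_j,y_j)$ is within $O(k^{-1/2})$ of $B$, uniformly over $x_1,\dots,x_k$.

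Fix $k$ and play against this rule. Let $x_j$ be a response of length $1/k$ to $y_j$ from $p+\frac1k\sum_{i<j}u(x_i,y_i)$. By induction,

$$p+\frac1k\sum_{i\le j}u(x_i,y_i)\in\Big(t-1+\frac jk\Big)A ,$$

and so $p+\bar s_k\in tA$. Letting $k\to\infty$ shows that the compact sets $tA-p$ and $B$ are at distance zero. Hence they intersect. ∎

## B Predictive Approachability of Arbitrary Sets

**Proof of Theorem 1.** Fix $t$. Let $p$ be a point of $(t-1)A$ nearest to $U^{t-1}$, and let $z=U^{t-1}-p$. Define

$$\Phi(w)=\operatorname{dist}(U^{t-1}+w,tA)^2-\beta\|w-v^t\|^2,\qquad\gamma=\min_x\max_y\Phi(u(x,y)).$$

The extrema are attained by continuity and compactness. We show that $\gamma\le\|z\|^2$.

The set $W=\{w\in u(\mathcal X,\mathcal Y):\Phi(w)\ge\gamma\}$ is compact, and so is $B=\operatorname{conv}W$. By the definition of $\gamma$, for every $x$ there is a $y$ with $u(x,y)\in W$. Lemma 3 therefore gives a convex combination $s=\sum_i\lambda_iw_i$ of points of $W$ with $p+s\in tA$.

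Bounding each distance to $tA$ by the distance to $p+s$, and then applying Lemma 1, we obtain

$$\begin{aligned}\gamma\le\sum_i\lambda_i\Phi(w_i)&\le\sum_i\lambda_i\big(\|z+w_i-s\|^2-\beta\|w_i-v^t\|^2\big)\\&\le\|z\|^2+2\Big\langle\nabla\Psi(z+v^t-s),\ \sum_i\lambda_iw_i-s\Big\rangle=\|z\|^2 .\end{aligned}$$

Rule (3) guarantees $\Phi(u(x^t,y^t))\le\gamma$. Hence

$$\operatorname{dist}(U^t,tA)^2\le\operatorname{dist}(U^{t-1},(t-1)A)^2+\beta\|u(x^t,y^t)-v^t\|^2 .$$

Sum over $t$, starting from $U^0=0$ and $0A=\{0\}$. Since $A\subseteq S$, we have $Td_T\le\operatorname{dist}(U^T,TA)$, and the bound follows. ∎

**Proof of Proposition 1.** Consider the infinite game of perfect information in which, at each time, the opponent announces $v^t$, Player 1 chooses $x^t$, and the opponent chooses $y^t$. The opponent wins if the claimed bound fails at some finite time. A game in which one side wins exactly when a winning finite position is reached is determined (Gale and Stewart 1953). It therefore suffices to defeat each fixed deterministic strategy of the opponent.

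Fix such a strategy and a response set $A\subseteq S$. We construct a play together with points $p^t\in tA$, starting from $p^0=0$.

At time $t$, the opponent's strategy determines $v^t$ and a reply $y(x)$ to every action $x$. Let $B$ be the closed convex hull of $\{u(x,y(x)):x\in\mathcal X\}$. By Lemma 3, there is an $s^t\in B$ with $p^t:=p^{t-1}+s^t\in tA$.

Give the oracle the prediction $m^t=s^t-v^t$, and let $\theta^t$ be its output. Because $s^t\in B$, there is an action $x^t$ whose payoff $u^t=u(x^t,y(x^t))$ satisfies

$$\langle\theta^t,u^t-s^t\rangle\le2^{-t}\delta .$$

Play $x^t$, and give the oracle the loss $\ell^t=s^t-u^t$. Then $m^t-\ell^t=u^t-v^t$, and for every $T$,

$$Td_T\le\|U^T-p^T\|=\max_{\|\theta\|_*\le1}\sum_{t=1}^T\langle\theta,u^t-s^t\rangle=R^T+\sum_{t=1}^T\langle\theta^t,u^t-s^t\rangle\le R^T+\delta .$$

By the oracle's guarantee, the opponent does not win this play. ∎

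## C Predictions That Depend on the Action

**Proof of Proposition 2.** Let $\mathcal X$ be the simplex on the pairs $(\sigma,a)\in\{-1,1\}\times\{1,2\}$. A move of Player 2 consists of a number $y_0\in[-1,1]$ and losses $\ell_{\sigma a}\in[0,1]$. Define

$$u_0=\sum_{\sigma,a}\sigma x_{\sigma a}-y_0,\qquad u_b=\sum_{\sigma,a}x_{\sigma a}(\ell_{\sigma a}-\ell_{\sigma b})\quad(b=1,2).$$

Let $C=\{0\}\times\mathbb R^2_{\le0}$, so that $C^\circ=\mathbb R\times\mathbb R^2_{\ge0}$. We use the convention $\operatorname{sgn}0=1$.

The halfspace with normal $\theta\in C^\circ$ is forced by putting all mass on $\sigma=-\operatorname{sgn}\theta_0$ and splitting it in proportion to $(\theta_1,\theta_2)$, arbitrarily if both are zero. Thus $C$ is approachable. If $\theta_0\ne0$, every forcing action is supported on this value of $\sigma$. To see this, test it against $\ell=0$ and $y_0=-\operatorname{sgn}\theta_0$.

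Let $x^0$ be supported on $\sigma=1$, and let $y_0^t=0$ for all $t$. Projection onto $C^\circ$ does not change coordinate $0$. By induction, $\theta_0^t=1$ for odd $t$ and $\theta_0^t=-2$ for even $t$. Hence $x^t$ is supported on $\sigma^t=(-1)^t$, whatever the losses are.

At time $t$, give both actions with sign $\sigma^{t-1}$ loss zero. Give those with sign $\sigma^t$ the losses $(1,0)$ or $(0,1)$, according to a fresh fair coin. Let $\hat y^t=y^t$.

The lagged prediction is then $(\sigma^{t-1},0,0)$, so $x^t$ is independent of the current coin. Player 1's expected total loss is therefore $T/2$. The better fixed choice of $b$ has total loss $(T-|W_T|)/2$, where $W_T$ is a simple random walk. Khintchine's inequality $\mathbb E|W_T|\ge\sqrt{T/2}$ gives

$$\mathbb E[Td_T]\ge\mathbb E\max_{b=1,2}U_b^T=\tfrac12\,\mathbb E|W_T|\ge\sqrt{T/8}.$$

Some sequence of coins attains at least this value. ∎

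**Proof of Proposition 3.** Finding a Nash equilibrium of an $n\times n$ bimatrix game with payoffs in $[0,1]$ is PPAD-hard (Chen, Deng, and Teng 2009). Given such a game, let $P=\Delta^n\times\Delta^n$. Let $F(\xi)\in[0,1]^{2n}$ list the payoffs of all pure strategies against the profile $\xi$. The map $F$ is linear, and $\xi$ is an equilibrium exactly when it maximizes $\langle F(\xi),\cdot\rangle$ over $P$.

Define

$$\mathcal X=\{(\xi,\alpha,w):\xi\in P,\ 0\le\alpha\le1,\ w\in[0,\alpha]^{2n}\},\qquad\pi(\xi,\alpha,w)=(\alpha,\xi+w),$$

$$\mathcal Y=\{(\lambda,x'):0\le\lambda\le1,\ x'\in(1-\lambda)\mathcal X\},$$

$$u\big(x,(\lambda,x')\big)=\lambda\,(1,\xi+F(\xi))+\pi(x')-\pi(x)\qquad\text{for }x=(\xi,\alpha,w).$$

Both polytopes are described by $O(n)$ linear constraints, and $u$ is biaffine.

The sum of the first two terms of $u$ always lies in $\pi(\mathcal X)$, and it ranges over all of $\pi(\mathcal X)$ when $\lambda=0$. Hence $x$ forces $\{\langle\theta,\cdot\rangle\le0\}$ if and only if $x$ maximizes $\langle\theta,\pi(\cdot)\rangle$ over $\mathcal X$. In particular, $\{0\}$ is approachable.

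Take $\hat y=(1,0)$ and $r=(-2n-2,0)$. Let $x=(\xi,\alpha,w)$ be a solution, so that the normal is $\theta=(-2n-1-\alpha,\,F(\xi)-w)$. For $(\xi',\alpha',w')\in\mathcal X$,

$$\langle\theta,\pi(\xi',\alpha',w')\rangle=\big[-(2n+1+\alpha)\alpha'+\langle F(\xi)-w,w'\rangle\big]+\langle F(\xi)-w,\xi'\rangle .$$

The bracket is at most $-\alpha'$, and it equals zero when $\alpha'=0$. Every maximizer therefore has $\alpha'=0$ and $w'=0$. Since $x$ is a maximizer, $w=0$ and $\xi$ maximizes $\langle F(\xi),\cdot\rangle$ over $P$. Thus $\xi$ is a Nash equilibrium. ∎

**Proof of Theorem 2.** In either mode, the definition of a response gives $p^t\in tA$ by induction. Since $z^t=U^t-p^t$, it follows that $td_t\le\|z^t\|$.

Fix $t$ and write $z=z^{t-1}$. We have $\|\theta_j\|_*=\|z+v^t(x_j)-s_j\|\le b_t$, so $f_j$ is $Lb_t$-Lipschitz. By (2) and the choice of $k$,

$$\frac1k\sum_j\langle\theta_j,u(x_j,y)-s_j\rangle\le\frac{\delta_t}2\qquad\text{for all }y\in\mathcal Y.$$

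Apply Lemma 1 with $v=v^t(x_j)$, $s=s_j$, and $w=u(x_j,y)$, and average over $j$. For every $y\in\mathcal Y$, this gives

$$\frac1k\sum_j\|z+u(x_j,y)-s_j\|^2\le\|z\|^2+\delta_t+\frac\beta k\sum_j\|u(x_j,y)-v^t(x_j)\|^2 .\tag{5}$$

*Averaging.* Since $u(\cdot,y)$ is affine, $z+u(x^t,y)-s^t$ is the average of the vectors on the left of (5). By convexity of the squared norm,

$$\|z+u(x^t,y)-s^t\|^2\le\|z\|^2+\delta_t+\beta\sup_x\|u(x,y)-v^t(x)\|^2\qquad\text{for all }y.\tag{6}$$

Take $y=y^t$, sum over $t$, and use $\sum_t\delta_t\le\delta$.

To obtain $\delta=0$, consider the pairs $(x^t,s^t)\in\mathcal X\times(tA-p^{t-1})$ that satisfy (6). They form a compact set, which shrinks as $\delta_t$ decreases. The argument above shows that this set is nonempty for every $\delta_t>0$. Some pair therefore satisfies (6) with $\delta_t=0$, and Player 1 can use such a pair in every round.

*Sampling.* Condition on the past, on $v^t$, and on $y^t$. The index $J$ is still uniform, so (5) with $y=y^t$ says that the conditional expectation of $\|z^t\|^2-\beta\varepsilon_t^2$ is at most $\|z^{t-1}\|^2+\delta_t$. Take expectations and sum over $t$. ∎

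**Proof of Proposition 4.** Let

$$\mathcal X=[-1,1]^T,\qquad\mathcal Y=\{(c,b):c\in\Delta^T,\ |b_i|\le c_i\text{ for all }i\},\qquad u_i(x,(c,b))=c_ix_i-b_i .$$

The action $x_i=-\operatorname{sgn}\theta_i$ forces $\{\langle\theta,\cdot\rangle\le0\}$, so $\{0\}$ is approachable.

At time $t$, let Player 2 play $(e_t,\zeta_te_t)$, where $e_t$ is the $t$-th basis vector and $|\zeta_t|\le1$. The payoffs $(x^t_t-\zeta_t)e_t$ are orthogonal, so

$$(Td_T)^2=\sum_t(x_t^t-\zeta_t)^2=\sum_t\|u(x^t,y^t)\|_2^2 .$$

For item 1, take $v^t=0$ and $\zeta_t=-\operatorname{sgn}x_t^t$.

For item 2, take $\hat y^t=(e_t,0)$ and $\zeta_t=\pm\alpha_t$ with independent fair signs. Then $\rho_t=\varepsilon_t=\alpha_t$ and $\mathbb E(x_t^t-\zeta_t)^2\ge\alpha_t^2$.

For item 3, take $v^t(x)=(x_t+\operatorname{sgn}x_t)e_t$. Against a deterministic strategy, Player 2 can compute $x^t$ in advance and choose $\zeta_t=-\operatorname{sgn}x^t_t$. Then $\varepsilon_t=0$ and $|x_t^t-\zeta_t|\ge1$. ∎

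## D Analysis of Predictive RM and RM⁺

**Proof of Theorem 3.** Unmarked norms are Euclidean. Write

$$u^t=u(x^t,\ell^t),\qquad z^t=[r^t]^+,\qquad a_t=\|\theta^t-z^{t-1}\|,\qquad b_t=\|u^t-v^t\| .$$

For both algorithms, $z^t=[r^{t-1}+u^t]^+$, and $\sum_{t\le T}u^t\le z^T$ coordinatewise. Hence $R^T\le\|z^T\|$. Since taking positive parts is nonexpansive, we also have $\|z^t-\theta^t\|\le b_t$.

*One step.* Coordinatewise, $r^{t-1}+u^t\le\theta^t+u^t-v^t$. Moreover, $\langle\theta^t,u^t\rangle=0$ and

$$\langle\theta^t,v^t\rangle=\|\theta^t\|^2-\langle\theta^t,r^{t-1}\rangle\ge\|\theta^t\|^2-\langle\theta^t,z^{t-1}\rangle .$$

Therefore

$$\|z^t\|^2\le\|\theta^t+u^t-v^t\|^2\le2\langle\theta^t,z^{t-1}\rangle-\|\theta^t\|^2+b_t^2=\|z^{t-1}\|^2-a_t^2+b_t^2 .\tag{7}$$

*The lag.* Let $g^t=u(x^t,\ell^t-m^t)$. Then $u^t-v^t=g^t+\langle m^t,x^t-x^{t-1}\rangle\mathbf 1$. The entries of $x^t-x^{t-1}$ sum to zero, so

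$$b_t\le\|g^t\|+\tfrac12\sqrt n\,M\,\|x^t-x^{t-1}\|_1\le\|g^t\|+\sqrt n\,M .\tag{8}$$

Suppose that $z\ge0$ is nonzero and that $\theta=\|\theta\|_1x$ with $x\in\Delta^n$, where $\theta=0$ is allowed. Then

$$\Big\|x-\frac z{\|z\|_1}\Big\|_1\le\frac{\big|\|z\|_1-\|\theta\|_1\big|+\|\theta-z\|_1}{\|z\|_1}\le\frac{2\sqrt n\,\|\theta-z\|}{\|z\|}.$$

Apply this with $z=z^{t-1}$ to both $\theta^t$ and $\theta^{t-1}$, and substitute into (8). Whenever $t\ge2$ and $\|z^{t-1}\|>nM/\kappa$, we obtain

$$b_t\le\|g^t\|+\kappa(a_t+b_{t-1}).\tag{9}$$

*Summation.* Let $s\in\{0,\dots,T\}$ be the last time at which $\|z^s\|\le nM/\kappa$. If $s=T$, the bound holds. Otherwise, set

$$a=\Big(\sum_{t=s+1}^Ta_t^2\Big)^{1/2},\qquad b=\Big(\sum_{t=s+1}^Tb_t^2\Big)^{1/2}.$$

Summing (7) gives $\|z^T\|^2\le(nM/\kappa)^2+b^2-a^2$. This suffices if $b\le a$, so assume $b>a$.

Use (8) at time $s+1$ and (9) at all later times. The triangle inequality for sequences gives $b\le\mathcal E+\sqrt nM+\kappa a+\kappa b$, and so

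$$0\le(1-\kappa)b-\kappa a\le\mathcal E+\sqrt n\,M .$$

Now use the identity

$$(1-2\kappa)(b^2-a^2)=\big((1-\kappa)b-\kappa a\big)^2-\big(\kappa b-(1-\kappa)a\big)^2 .$$

It gives $b^2-a^2\le(\mathcal E+\sqrt nM)^2/(1-2\kappa)$, which proves the first bound. For the second, take $\kappa=\frac14$ and use $\sqrt{2n}\le n$ for $n\ge2$. When $n=1$ the regret is zero.

*Lower bound in terms of $\mathcal E$.* Take $T=1$ and $m^1=0$. Choose $i$ with $q:=x^1_i\le1/n$, and let $\ell^1=-e_i$. The regret is $1-q$, while

$$\mathcal E^2=(1-q)^2+(n-1)q^2\le\frac n{n-1}(1-q)^2 .$$

*Lower bound in terms of $nM$.* Let $k=\lfloor(n-1)/2\rfloor\ge4$. Single out an action $0$ and two disjoint groups $I_0,I_1$ of $k$ other actions each. At time $t$, action $0$ has loss $0$, the *current* group $I_{t\bmod2}$ has loss $\frac14$, and all remaining actions have loss $1$. Let $m^t=\ell^t$, so that $\mathcal E=0$ and $M=1$.

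We show by induction that, at the start of each round $t\le k-3$, PRM⁺ satisfies

$$r^{t-1}=Z\,e_0\ \text{ for some }0\le Z\le\tfrac{t-1}4,\qquad c:=\langle m^t,x^{t-1}\rangle\in[\tfrac12,1].$$

For $t=1$, we have $Z=0$ and $c=(n-1-3k/4)/n\ge\frac12$.

Assume the claim at time $t$. The vector $\theta^t$ equals $Z+c\le k/4$ on action $0$. It equals $c-\frac14\ge\frac14$ on each action of the current group, and it vanishes elsewhere. Hence $x^t$ puts mass at least $\frac12$ on the current group and the rest on action $0$.

The loss incurred thus lies in $[\frac18,\frac14]$. So $Z$ grows by at most $\frac14$, and all other coordinates of $r^t$ remain zero. In the next round the current group has loss $1$, which gives $c\ge\frac12$ again. This completes the induction.

After $k-3$ rounds, the regret against action $0$ is at least $(k-3)/8\ge(n-8)/16$. Rescaling the losses and predictions extends both examples to all positive values of $\mathcal E$ and $M$. ∎
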